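# The Cost of Unknown Marginals in High Dimension: Simulating Exact Copula Samples from Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for copula estimators are often proved in exact rank coordinates, which require the marginal distribution functions. We ask how many observations $N$ with unknown continuous marginals are needed to simulate $m$ independent exact observations within total variation $1/4$. We determine the dependence on the dimension $d$ for three nonparametric classes. Let $d\le m\le d^A$ with $A$ fixed. If the partial derivatives and the Hessian operator norm of the log-copula are at most a fixed $\kappa\in(0,1/3]$ on the unit cube, the least ratio $N/m$ is $d^{1/2+o(1)}$. If the Hessian is bounded only in Gaussian coordinates, the ratio is $d^{1+o(1)}$. If only a weighted trace of the score covariance is bounded, by $J$, the ratio has order $J\min(d,J)$ whenever $m$ and $J$ exceed an absolute constant. The upper bounds use only ranks, and the lower bounds apply to every procedure. For copulas with a Lipschitz score, the simulated sample makes the exact-coordinate a posteriori results for Copula Active Subspaces available from residuals.

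## 1. Introduction

A copula method first transforms each coordinate by its distribution function, which must be estimated. The transformed observations are then dependent, and their law is no longer the copula. Chen and van Leeuwen meet this difficulty in their analysis of Copula Active Subspaces (CAS) [7, 8]. Their central limit theorem for the reduced-density error and their expected-error bound assume the exact transform. They point out that neither result covers the implemented estimator.

One way to treat all such results together is to simulate an exact sample. Let $c$ be a copula density in dimension $d$. Given $N$ observations with copula $c$ and unknown marginals, we seek a randomized procedure whose output $Y_1,\dots,Y_m$ makes

$$
\mathrm{TV}\bigl(\mathrm{Law}(Y_1,\dots,Y_m),\,c^{\otimes m}\bigr) \tag{1.1}
$$

small. Every probability statement about $m$ exact observations then holds for the output, up to the error (1.1). The minimax value of (1.1) is a deficiency in the sense of Le Cam [14]. The ratio $N/m$ needed to make it small measures the cost of the unknown marginals.

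Earlier work measures this cost for particular tasks. The information in the ranks about a finite-dimensional parameter is known for Gaussian copulas [12, 19]. In high-dimensional Gaussian copula models, rank methods estimate sparse precision matrices at the Gaussian rates [15, 20]. Reordering fresh samples according to observed ranks goes back to [4, 13], and convergence rates for the resulting empirical distributions are given in [16]. These results concern particular parameters or statistics. They do not give the dependence of (1.1) on $d$ for a nonparametric class.

Theorem 2.1 gives this dependence for three classes. The costs have different causes.

- For a weakly dependent copula that is smooth on the closed cube, the cost is about $\sqrt d$. The estimation error of a marginal is shared by all rows, and the resulting excess variances can be detected across the $d$ columns.
- For a copula that is smooth in Gaussian coordinates, the cost is about $d$. An exact sample contains entries at quantile level $1/(md)$, and fewer rows cannot resolve that level.
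- Under a bound $J$ on a weighted trace of the score covariance, the cost is of order $J\min(d,J)$. It equals $d^2$ in order when $J=d$, because the marginal errors can align with the score.

The $\sqrt d$ upper bound is the main technical result. A first-order entropy estimate gives only the ratio $d$. We obtain the cancellation between columns from a Poincaré inequality for their joint order statistics. The matching lower bound adapts the squared-norm test used in sample amplification [2].

Section 2 states the problem and the main theorem. Section 3 gives the error bounds, Section 4 applies them to CAS, and Section 5 gives the lower bounds. The proofs are in the appendices.

## 2. The simulator and the three classes

Let $d\ge2$, and let $c$ be a positive copula density on $(0,1)^d$. Write $\ell:=\log c$, $s_j:=\partial_j\ell$ and $P_m:=c^{\otimes m}$. For $U\sim c$, the exact rank-Gaussianized vector is $Z:=\Phi^{-1}(U)$, with law $\pi_Z$. As in [7], the log-copula in these coordinates is $\mathcal L:=\ell\circ\Phi$, and its score is $\mathcal S:=\nabla\mathcal L$. Total variation takes values in $[0,1]$. The letter $C$ denotes an absolute constant that may change between occurrences, and $C_\kappa$ may also depend on $\kappa$.

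**The classes.** We consider three sets of copulas.

- $\mathcal B_d(\kappa)$: $\ell\in C^2([0,1]^d)$, with $\max_j|s_j|\le\kappa$ and $\|\nabla^2\ell\|_{\rm op}\le\kappa$ everywhere.
- $\mathcal G_d(\kappa)$: $\mathcal L\in C^2(\mathbb R^d)$, with $\|\nabla^2\mathcal L\|_{\rm op}\le\kappa$ everywhere.
- $\mathcal F_d(J)$: $\ell\in C^1((0,1)^d)$, with $\mathcal I(c):=\sum_j\mathbb E[U_j(1-U_j)s_j(U)^2]\le J$.

The quantity $\mathcal I(c)$ is the trace of the CAS score covariance, with the weight $\Phi(1-\Phi)/\phi^2$, evaluated at $Z_j$, inserted in its $j$th term. The chain rule gives $\mathcal B_d(\kappa)\subset\mathcal G_d(\kappa/2)\cap\mathcal F_d(\kappa^2d)$.

The first class permits a total correlation proportional to $d$. For small $\theta$ independent of $d$, it contains the Markov copula $\prod_{j<d}[1+\theta(2u_j-1)(2u_{j+1}-1)]$. The second class contains the Gaussian copulas with $\|\Sigma^{-1}-I\|_{\rm op}\le\kappa$.

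**Simulators.** A simulator is a Markov kernel from $N$ observations in $\mathbb R^d$ to $m$ points of $[0,1]^d$. For a class $\mathcal C$, let $N^*(m,\mathcal C)$ be the least $N$ for which one simulator makes (1.1) at most $1/4$, for every $c\in\mathcal C$ and all continuous marginals.

The *reordering simulator* draws $N$ independent uniform variables for each column and arranges them in the order of the observed ranks. It returns the first $m$ rows. We call these the target rows and the others the reference rows. The law $\widetilde P_{m,N}$ of the output does not depend on the marginals.

**Theorem 2.1 (Cost of unknown marginals).**

(a) *If $0<\kappa\le1/3$ and $d\le m\le e^{d/C}$, then*
$$
\frac{\kappa^2\,m\sqrt d}{C(\log m)^C}\le N^*(m,\mathcal B_d(\kappa))\le C\,m\sqrt d .
$$

(b) *If $\kappa>0$, $d\ge C_\kappa$ and $m\ge1$, then*
$$
\frac{md\,e^{-C\sqrt{\log d}}}{C_\kappa\log^2(md)}\le N^*(m,\mathcal G_d(\kappa))\le C_\kappa\,md\log\log(md).
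$$

(c) *If $m\ge C$ and $J\ge C$, then*
$$
C^{-1}\,mJ\min(d,J)\le N^*(m,\mathcal F_d(J))\le C\,mJ\min(d,J).
$$

The upper bounds follow from Theorems 3.1–3.3, and the lower bounds are Theorems 5.1–5.3.

## 3. A priori error bounds

### 3.1. Smoothness on the cube

**Theorem 3.1 (Second-order reordering error).** *If $c\in\mathcal B_d(1/3)$ and $m\le N$, then*
$$
\mathrm{TV}(\widetilde P_{m,N},P_m)\le C\,\frac{m\sqrt d+d\sqrt m+\sqrt{md\log N}}{N}. \tag{3.1}
$$

Appendix B first proves a bound for independent reference columns. It then shows that the dependence among the actual reference columns contributes an error of the same order. Assigning disjoint reference rows to the columns would remove this dependence, but would cost another factor of $d$.

### 3.2. Smoothness in Gaussian coordinates

**Theorem 3.2 (First-order reordering error).** *If $c\in\mathcal G_d(\kappa)$ and $N\ge\max(m,16)$, then*
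$$
\mathcal D_{\rm KL}(\widetilde P_{m,N}\,\|\,P_m)\le C\kappa\,\frac{md}{N}\log\log N. \tag{3.2}
$$

The proof is in Appendix A.2. The constant $\kappa$ is unrestricted, so $\pi_Z$ need not be log-concave.

### 3.3. The weighted trace

**Theorem 3.3 (Reordering with selected reference rows).** *For $m<N$ there are two simulators, depending only on the ranks, whose errors (1.1) are at most*
$$
\Bigl(\frac{md\,\mathcal I(c)}{2N}\Bigr)^{1/2}\qquad\text{and}\qquad 2\Bigl(\frac{m\,\mathcal I(c)^2}{N}\Bigr)^{1/4}, \tag{3.3}
$$
*respectively, for every positive $C^1$ copula density.*

The first gives each column its own group of reference rows. The second gives each column an independently chosen random subset of them. Its bound does not involve $d$. See Appendix A.3.

## 4. A posteriori error estimation

In the decomposition of [8], $\mathcal E_{\rm dens}$ is the KL divergence of the fitted reduced density and $\mathcal E_{\rm proj}$ is the error of the rank-$r$ subspace. Both can be assessed on simulated rows.

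**Corollary 4.1 (CAS estimates from reordered residuals).** *Let $c\in\mathcal G_d(\kappa)$ satisfy Assumption 2.1 of [7]. Apply the reordering simulator to $N\ge\max(m,16)$ held-out residuals, and map its $m$ rows through $\Phi^{-1}$.*

(i) *Fix $d$, the fitted basis and the fitted reduced density. Assume the density, variance, weight and neighbour conditions of [8, Corollary 4.1]. If $m\to\infty$ and $m\log\log N/N\to0$, the nearest-neighbour estimate computed from the simulated rows satisfies*
$$
\sqrt m\,(\widehat{\mathcal E}_{\rm dens}-\mathcal E_{\rm dens})\xrightarrow{d}\mathcal N(0,\sigma_{\rm den}^2),
$$
*where $\sigma_{\rm den}^2$ is the variance in exact coordinates.*

(ii) *Let $\widehat{\mathcal S}$ be a polynomial score fitted on other data, and put $m_4:=\mathbb E_{\pi_Z}|\widehat{\mathcal S}|^4$. Form its empirical second-moment matrix on the simulated rows, with decreasing eigenvalues $\widehat\lambda_i$. With probability at least $1-\delta-(C\kappa md\log\log N/N)^{1/2}$, its top-$r$ eigenspace satisfies*
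$$
\sqrt{2\mathcal E_{\rm proj}}\le\|\mathcal S-\widehat{\mathcal S}\|_{L^2(\pi_Z)}+\Bigl[\sum_{i>r}\widehat\lambda_i+\sqrt{\frac{(d-r)m_4}{m\delta}}\Bigr]^{1/2}.
$$

*Proof.* For exact rows, (i) is [8, Corollary 4.1]. For exact rows, (ii) holds with probability $1-\delta$ by [8, Proposition 3.1] and the Chebyshev argument of [8, Corollary 4.2]. The moment $m_4$ is finite because the marginals of $\pi_Z$ are Gaussian. Theorem 3.2 and Pinsker's inequality transfer both statements. ∎

No condition on the marginals is needed beyond continuity. The transform discrepancy $D_N$ of [8] does not appear in (ii).

## 5. Sharpness of the bounds

The following bounds allow the simulator to use the observed values as well as their ranks. The proofs are in Appendix C.

**Theorem 5.1 (Shared marginal errors).** *If $0<\kappa\le1/3$ and $d\le m\le e^{d/C}$, then $N^*(m,\mathcal B_d(\kappa))\ge\kappa^2m\sqrt d/(C(\log m)^C)$.*

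The copulas in the proof have too many parameters to be learned. A simulator must therefore reuse its observations, and its outputs inherit a common error in the marginal transform.

**Theorem 5.2 (Extreme quantiles).** *If $\kappa>0$ and $d\ge C_\kappa$, then $N^*(m,\mathcal G_d(\kappa))\ge md\,e^{-C\sqrt{\log d}}/(C_\kappa\log^2(md))$.*

**Theorem 5.3 (Aligned marginal errors).** *If $m,J\ge C$, then $N^*(m,\mathcal F_d(J))\ge mJ\min(d,J)/C$.*

The last two losses already occur in testing between two specified copulas. In each proof, $m$ exact observations distinguish the pair, whereas the stated number is needed when the marginals are unknown.

## 6. Limitations

*Range of the square-root bound.* Theorem 3.1 requires $\kappa\le1/3$. We use this restriction for the Poincaré inequality of Lemma B.3. The order of $N^*$ for $m<d$ is not determined in this class.

*Remaining factors.* Parts (a) and (b) of Theorem 2.1 identify the exponent of $d$ for polynomial sample sizes. They leave polylogarithmic and subpolynomial gaps, respectively.

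*Scope.* The lower bounds are worst-case statements about simulation. A particular estimator may lose much less. The simulators are randomized, and the upper bounds do not apply to deterministic normal scores. Corollary 4.1 retains the score-estimation error and does not treat the marginal term of the CAS decomposition.

## 7. Conclusion

Exact rank coordinates can be simulated from data with arbitrary continuous marginals. For polynomial sample sizes $m\ge d$, the cost is $d^{1/2+o(1)}$ for weakly dependent copulas that are smooth on the cube, and $d^{1+o(1)}$ for copulas with a Lipschitz score in Gaussian coordinates. Under a fixed bound on the weighted score trace, the cost is bounded independently of $d$. No other use of the observations improves these exponents.

## Appendix A. Order statistics and the first-order bounds

### A.1. Preliminaries

In each of the three classes, $\partial_jc$ is integrable on every slab $\{\eta<u_j<1-\eta\}$. The $j$th marginal is constant, so Fubini's theorem gives

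$$
\mathbb E[s_j(U)\mid U_j]=0. \tag{A.1}
$$

A column of $n$ numbers in $(0,1)$ is determined by its ranks and its spacings $x_0,\dots,x_n$. Its order statistics are $O_l=\sum_{a<l}x_a$. Attach independent uniform phases and write $x_a=|w_a|^2$, where $w$ lies on the unit sphere $S^{2n+1}\subset\mathbb C^{n+1}$. For independent uniform entries, $w$ is uniform and independent of the ranks. The spherical gradient and the derivatives along a unit-speed geodesic satisfy

$$
|\nabla O_l|^2=4O_l(1-O_l)\le1,\qquad|\ddot O_l|\le2,\qquad\sum_a\dot x_a^2/x_a\le4. \tag{A.2}
$$

The middle bound holds because $O_l$ is a sinusoid of frequency $2$ with values in $[0,1]$ along a great circle.

A product of such spheres has Ricci curvature $2n$. We use the following consequences of a lower bound $\rho>0$ on the Bakry–Émery curvature [3, Chapters 3–5]. The Poincaré constant is at most $1/\rho$. A density $q$ has relative entropy at most $\mathbb E_q|\nabla\log q|^2/(2\rho)$. The heat semigroup $\mathsf P_t$ satisfies

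$$
|\nabla\mathsf P_tg|\le e^{-\rho t}\mathsf P_t|\nabla g|,\qquad \mathsf P_tg^2-(\mathsf P_tg)^2\le\rho^{-1}\mathsf P_t|\nabla g|^2. \tag{A.3}
$$

With $\mathbb E_0$ denoting the uniform law and $q_t:=\mathsf P_tq$, integration by parts gives

$$
\mathbb E_qg-\mathbb E_0g=\int_0^\infty\mathbb E_q\langle\nabla\mathsf P_tg,\nabla\log q\rangle\,dt=\int_0^\infty\mathbb E_{q_t}\langle\nabla g,\nabla\log q_t\rangle\,dt. \tag{A.4}
$$

Suppose an array has density $L=\prod_{i\in I}c(U_i)$, where $I$ is a set of rows. Given all the ranks, the sphere points have density proportional to $L$. Given column $j$, the variables $s_j(U_i)$, $i\in I$, are independent and centered by (A.1). The cross terms therefore vanish in

$$
\mathbb E|\nabla\log L|^2=\sum_j\sum_{i\in I}\mathbb E\bigl[|\nabla U_{ij}|^2s_j(U_i)^2\bigr]. \tag{A.5}
$$

Finally, let $\nu$ be an exchangeable law of $n$ rows and $\nu_k$ the law of $k$ of them. Han's inequality states that, for every probability measure $\mu$,

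$$
\mathcal D_{\rm KL}(\nu_k\,\|\,\mu^{\otimes k})\le\tfrac kn\,\mathcal D_{\rm KL}(\nu\,\|\,\mu^{\otimes n}). \tag{A.6}
$$

### A.2. Proof of Theorem 3.2

Let $Z$ and $\widetilde Z$ be the exact and reordered arrays of all $N$ rows, in Gaussian coordinates. Under the independence copula, their joint law is invariant under exchanging them. Under $c$, it has density $\prod_ie^{\mathcal L(Z_i)}$ relative to that symmetric law. Compare the joint law with its image under the exchange. Data processing gives

$$
\mathcal D_{\rm KL}(\widetilde P_{N,N}\,\|\,P_N)\le\sum_i\mathbb E[\mathcal L(Z_i)-\mathcal L(\widetilde Z_i)]
\le\sum_i\mathbb E\bigl[-\mathcal S(Z_i)\cdot(\widetilde Z_i-Z_i)+\tfrac\kappa2|\widetilde Z_i-Z_i|^2\bigr].
$$

The difference $\widetilde Z_{ij}-Z_{ij}$ depends only on column $j$ and the fresh variables. The linear term vanishes by (A.1). The quadratic term is $\kappa d$ times the sum of the variances of $N$ Gaussian order statistics. That sum is at most $N$ times the expected squared Wasserstein distance between a Gaussian empirical measure and its limit, and hence at most $C\log\log N$ [6, Chapter 6]. Apply (A.6). ∎

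### A.3. Proof of Theorem 3.3

First suppose that each column has $n$ uniform reference entries, all independent of one another and of the target rows. Reordering replaces the conditional law of the sphere points, given the ranks, by the uniform law. The log-Sobolev inequality with $\rho=2(m+n)$, together with (A.2) and (A.5), gives

$$
\mathcal D_{\rm KL}(\text{exact array}\,\|\,\text{reordered array})\le\frac{m\,\mathcal I(c)}{m+n}. \tag{A.7}
$$

The inequality applies because $\sqrt L$ has finite energy and is $C^1$ outside finitely many submanifolds of codimension two.

Disjoint groups of $n=\lfloor(N-m)/d\rfloor$ rows supply such independent entries, and $m+n\ge N/d$. Pinsker's inequality proves the first bound.

For the second bound, permute each column of the $N-m$ reference rows independently and retain the first $n$ rows. The whole permuted array has the same divergence from the uniform law as its column order statistics. By (A.7) with no reference entries, that divergence is at most $\mathcal I(c)$. By (A.6), the retained rows have divergence at most $n\mathcal I(c)/(N-m)$. Using them as reference entries gives an error of at most

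$$
\sqrt{\frac{m\,\mathcal I(c)}{2(m+n)}}+\sqrt{\frac{n\,\mathcal I(c)}{2(N-m)}} .
$$

Take $m+n=\lfloor\sqrt{mN}\rfloor$. Then $m/(m+n)\le2\sqrt{m/N}$ and $n/(N-m)\le\sqrt{m/N}$. ∎

## Appendix B. Proof of the square-root bound

Let $c\in\mathcal B_d(\kappa)$ with $\kappa=1/3$. Put $n:=N-m$ and $M:=m+\sqrt{md}$. We may assume $N\ge\max(2m,d,C)$, since (3.1) is otherwise trivial.

Fix a continuous function $F$ of $m$ rows with $|F|\le1$. Let $x=(x_{ja})$ be the spacings of the $d$ reference columns, and let $f(x)$ be the conditional expectation of $F(\text{output})$ given $x$. Let $q$ be the density of the reference columns on $(S^{2n+1})^d$. Then

$$
\int F\,d\widetilde P_{m,N}-\int F\,dP_m=\Bigl(\mathbb E_0f-\int F\,dP_m\Bigr)+(\mathbb E_qf-\mathbb E_0f). \tag{B.1}
$$

The first term is the error with independent reference columns. The second is the effect of their dependence.

### B.1. Deformations of the marginals

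Let $h=(h_1,\dots,h_d)$ consist of bounded functions on $[0,1]$ with zero integral, and set $\|h\|^2:=\sum_j\int h_j^2$. Write $H_j$ for the primitive of $h_j$ vanishing at zero, and $H(u):=(H_j(u_j))_j$. Then $|H(u)|\le\|h\|$. For small $h$,

$$
c_h(u):=c(u+H(u))\prod_j(1+h_j(u_j))
$$

is a probability density. Its first two derivatives at $h=0$, divided by $c$, are

$$
\mathcal T(h)=\sum_j(h_j+H_js_j),\qquad
\Theta(h,\tilde h)=\mathcal T(h)\mathcal T(\tilde h)-\sum_jh_j\tilde h_j+\nabla^2\ell[H,\tilde H].
$$

Both have mean zero, so $\mathbb E\mathcal T(h)^2=\mathbb E[\sum_jh_j^2-\nabla^2\ell[H,H]]$. Let $\mathcal T_{-j}$ omit the $j$th summand. The same identity holds for $\mathcal T_{-j}$ conditionally on $U_j$, and the bivariate marginal densities are at most $e^\kappa$. Hence

$$
\mathbb E\,\mathcal T(h)^2\le2\|h\|^2,\qquad\mathbb E[\mathcal T_{-j}(h)^2\mid U_j]\le2\|h\|^2. \tag{B.2}
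$$

If $k_2$ is centered in each argument and $k_1$ is centered, orthogonality gives

$$
\Bigl\|\sum_{i\ne i'}k_2(U_i,U_{i'})+\sum_ik_1(U_i)\Bigr\|_{L^2(P_m)}\le\sqrt2\,m\|k_2\|_{L^2}+\sqrt m\,\|k_1\|_{L^2}. \tag{B.3}
$$

### B.2. Independent reference columns

**Lemma B.1.** $|\mathbb E_0f-\int F\,dP_m|\le CM\sqrt d/n$.

*Proof.* Fix the ordering of one target column, and denote its spacings by $p=(p_0,\dots,p_m)$. With $l$ uniform reference entries, the counts $\alpha$ in these gaps are multinomial. The output spacings are Dirichlet with parameters $\alpha_a+1$. The resulting kernel is the Bernstein–Durrmeyer operator [5],

$$
\mathcal M_lG=\sum_{|\alpha|=l}B_\alpha(p)\,G_\alpha,\qquad B_\alpha:=\frac{l!}{\alpha!}p^\alpha,
$$

where $G_\alpha$ is the corresponding Dirichlet mean of $G$.

With $K(u,v):=\min(u,v)-uv$, the Wright–Fisher generator on this column is

$$
\mathcal W=\sum_{i,i'}\partial_{u_i}K(u_i,u_{i'})\partial_{u_{i'}}
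=\sum_{a,b}p_a(\delta_{ab}-p_b)\partial_a\partial_b+\sum_a(1-(m+1)p_a)\partial_a .
$$

Differentiation gives $\mathcal WB_\alpha=l\sum_a\alpha_aB_{\alpha-e_a}-l(l+m)B_\alpha$. For $|\beta|=l-1$, we also have $\sum_a(\beta_a+1)G_{\beta+e_a}=(l+m)G_\beta$. Therefore

$$
\mathcal W\mathcal M_l=l(l+m)(\mathcal M_{l-1}-\mathcal M_l).
$$

We interpolate by the death process of [10]. Start every column with $l_0>n$ reference entries. Independently in each column, let the number $l_j(t)$ decrease by one at rate $l(l+m)$ until it reaches $n$. Let $A_t$ be the set of columns that have not yet reached $n$, and put $L:=\prod_{i\le m}c(u_i)$. Dynkin's formula and integration by parts give

$$
\int L\,(\mathcal M_n^{\otimes d}-\mathcal M_{l_0}^{\otimes d})F
=\mathbb E\int_0^\infty\!\!\int\Bigl(\bigotimes_j\mathcal M_{l_j(t)}F\Bigr)\sum_{j\in A_t}\mathcal W_jL\;du\,dt. \tag{B.4}
$$

There are no boundary terms, because the diffusion matrix annihilates the normal at every face of the simplex.

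For a set $A$ of columns, $\sum_{j\in A}\mathcal W_jL/L$ has the form in (B.3), with

$$
k_2(u,u')=\sum_{j\in A}\bigl[\partial_1K(u_j,u'_j)+K(u_j,u'_j)s_j(u)\bigr]s_j(u'),\qquad
k_1=\frac1c\sum_{j\in A}\partial_j\bigl(u_j(1-u_j)\partial_jc\bigr).
$$

For fixed $u'$, the first kernel equals $\mathcal T(h)(u)$ for some $h$ with $\|h\|^2\le|A|$. It is centered in $u'$ by (A.1). The second kernel is centered and bounded by $C|A|$. Thus $\|\sum_{j\in A}\mathcal W_jL\|_{L^1}\le CM\sqrt{|A|}$.

The stopping time of one column is a sum of exponential variables whose means total at most $1/n$. Its third moment is at most $6/n^3$. Consequently $\mathbb E|A_t|\le d\min(1,6/(nt)^3)$, and (B.4) is bounded by $CM\sqrt d/n$. Let $l_0\to\infty$. Since $F$ is continuous, $\mathcal M_{l_0}^{\otimes d}F\to F$. ∎

### B.3. Dependence on the reference spacings

For a perturbation $v$ of the spacings with zero sum in each column, set $\|v\|_x^2:=\sum_{j,a}v_{ja}^2/x_{ja}$. We use the associated dual and Hilbert–Schmidt norms for the ordinary derivatives $Df$ and $D^2f$ in the variables $x$.

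**Lemma B.2.** *The function $f$ is $C^2$ on the closed product of simplices. In its interior, $\|Df\|_x\le\sqrt{2m}$ and $\|D^2f\|_{{\rm HS},x}\le CM$.*

*Proof.* Assign each target entry to a reference gap and parametrize it by its relative position there. This writes $f$ as a finite sum of monomials in $x$ times integrals of $L$ at points affine in $x$. The regularity follows.

Given $v$, let $h_j$ equal $v_{ja}/x_{ja}$ on gap $a$ of column $j$. Then $\|h\|=\|v\|_x$, and $u\mapsto u+H(u)$ maps the reference points with spacings $x$ to those with spacings $x+v$. Ranks are invariant under this map. Hence $f(x+v)$ is obtained by keeping the reference at $x$ and drawing the target rows from $c_h$. The first bound follows from (B.2).

For the second bound, contract $D^2f$ with a tensor of Hilbert–Schmidt norm one. Identify the tensor with kernels $\tau_{jk}(u,u')$ satisfying $\sum_{j,k}\|\tau_{jk}\|_{L^2}^2=1$. The result is bounded by (B.3), with $k_2=(\mathcal T\otimes\mathcal T)\tau$ and $k_1=\Theta(\tau)$. By (B.2), $\|k_2\|_{L^2}\le2$. It remains to prove $\|\Theta(\tau)\|_{L^2}\le C\sqrt d$.

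Write
$$
\Theta(h,\tilde h)=\sum_j\Bigl\{h_j\bigl[\mathcal T(\tilde h)-\tilde h_j\bigr]+H_j\bigl[s_j\mathcal T(\tilde h)+(\nabla^2\ell\,\tilde H)_j\bigr]\Bigr\}.
$$
Fix $j$, and put $\alpha^u:=(\tau_{jk}(u,\cdot))_k$, $\beta^u:=\int_0^u\alpha^v\,dv$ and $\theta_j^2:=\int_0^1\|\alpha^u\|^2du$. Then $\|\beta^u\|\le\theta_j$. At $u=U_j$, the $j$th summand of $\Theta(\tau)$ equals

$$
\mathcal T_{-j}(\alpha^u)+s_j\mathcal T_{-j}(\beta^u)+s_j\int_0^u\tau_{jj}(v,u)\,dv
$$

plus a remainder bounded by $C(\|\alpha^u\|+\|\beta^u\|)$. The conditional bound in (B.2) and Cauchy–Schwarz show that this summand has $L^2$ norm at most $C\theta_j$. Finally, $\sum_j\theta_j\le\sqrt d$. ∎

### B.4. A Poincaré inequality for the joint order statistics

**Lemma B.3.** *For every $t\ge0$ and every Lipschitz function $g$ on $(S^{2n+1})^d$ that depends only on the spacings,*
$$
\mathrm{Var}_{q_t}g\le\frac Cn\,\mathbb E_{q_t}|\nabla g|^2.
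$$

*Proof.* We first take $t=0$.

*Reduction to one column.* In Gaussian coordinates, the reference array has density $e^{-V}$ with $\frac56I\preceq\nabla^2V\preceq\frac76I$. It follows that

$$
\mathrm{Var}\,g\le2\sum_j\mathbb E\,\mathrm{Var}_jg, \tag{B.5}
$$

where $\mathrm{Var}_j$ conditions on all other columns. This is the variance form of the tensorization inequality in [1], and it has a short direct proof. Let $\mathcal A=\Delta-\nabla V\cdot\nabla=\sum_j\mathcal A_j$, with $\mathcal A_j$ acting on column $j$. For $\psi\in C_c^\infty$, the function $\mathcal A_j\psi$ is centered given the other columns. Bochner's formula gives $\sum_j\mathbb E(\mathcal A_j\psi)^2\le2\mathbb E(\mathcal A\psi)^2$. Thus $\mathbb E[g\mathcal A\psi]^2\le2\,\mathbb E(\mathcal A\psi)^2\sum_j\mathbb E\mathrm{Var}_jg$. The functions $\mathcal A\psi$ are dense among the centered $L^2$ functions, which proves (B.5).

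*A fixed ordering.* Given the other columns, the entries of column $j$ are independent. Their densities $e^{\varphi_i}$ satisfy $|\varphi_i'|,|\varphi_i''|\le\kappa$. Let $\sigma(l)$ be the row with rank $l$. Given $\sigma$, the sphere point has law

$$
\mu_\sigma\propto\exp\sum_l\varphi_{\sigma(l)}(O_l).
$$

By (A.2), the exponent has Hessian norm at most $3\kappa n=n$. The curvature of $\mu_\sigma$ is therefore at least $n$, and its Poincaré constant is at most $1/n$.

*Changing the ordering.* Resampling entry $i$ moves its label from some position $a$ to some position $b$, giving an ordering $\sigma^i$. Suppose $a<b$, the other case being symmetric. Up to a constant, the log density ratio of $\mu_{\sigma^i}$ to $\mu_\sigma$ is

$$
\Xi=\sum_{l=a+1}^b[\psi_l(O_l)-\psi_l(O_{l-1})],\qquad\psi_l:=\varphi_i-\varphi_{\sigma(l)}.
$$

We have $|\Xi|\le2\kappa$. Along a unit tangent vector,

$$
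\dot\Xi=\sum_l\Bigl\{\psi_l'(O_l)\,\dot x_{l-1}+[\psi_l'(O_l)-\psi_l'(O_{l-1})]\dot O_{l-1}\Bigr\}.
$$

By (A.2), $\sum_a|\dot x_a|\le2$ and $|\dot O_l|\le1$, so $|\nabla\Xi|\le6\kappa$. The Poincaré inequality for $\mu_\sigma$ gives $\chi^2(\mu_{\sigma^i}\,\|\,\mu_\sigma)\le C/n$. With $G(\sigma):=\int g\,d\mu_\sigma$, Cauchy–Schwarz gives

$$
(G(\sigma^i)-G(\sigma))^2\le(C/n)\,\mathrm{Var}_{\mu_\sigma}g.
$$

The Efron–Stein inequality, summed over the $n$ entries, yields $\mathrm{Var}\,G(\sigma)\le C\,\mathbb E\mathrm{Var}_{\mu_\sigma}g$. The total variance formula and (B.5) prove the lemma for $t=0$.

*Positive times.* Write $\mathrm{Var}_{q_t}g=\mathbb E_q[\mathsf P_tg^2-(\mathsf P_tg)^2]+\mathrm{Var}_q\mathsf P_tg$. The function $\mathsf P_tg$ again depends only on the spacings. Apply (A.3) and the case $t=0$. ∎

### B.5. Proof of Theorem 3.1

By (B.1) and Lemma B.1, it remains to bound $\mathbb E_qf-\mathbb E_0f$. The norms in Lemma B.2 degenerate at small spacings, so we first group the spacings.

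*Blocks.* Let $b:=\lceil C\log N\rceil$ with $C$ large, and put $\bar y:=b/n$. Divide each column into blocks of between $b$ and $2b$ consecutive spacings. Let $y$ be the array of block sums. Under every $q_t$, each single sphere point is uniform, so each block sum has a beta law. Binomial tail bounds, negative beta moments of order $\lfloor b/2\rfloor$, and summation over at most $N^2$ blocks give

$$
\Pr(y_{\max}>C\bar y)\le N^{-2},\qquad\mathbb E\,y_{\max}^2\le C\bar y^2,\qquad\mathbb E\,y_{\min}^{-1}\le C/\bar y. \tag{B.6}
$$

Define $\bar f(y):=\mathbb E_0[f\mid y]$. Under the uniform law, the proportions within the blocks are independent of $y$. For fixed proportions, the linear map from $y$ to $x$ is an isometry from $\|\cdot\|_y$ to $\|\cdot\|_x$. Hence $\|D^2\bar f\|_{{\rm HS},y}\le CM$.

*Within the blocks.* Condition on $y$ and on the reference ranks. The proportions are represented by a point $\xi$ on a product of spheres with curvature at least $2b-2$. Its density is proportional to the product $L_{\rm ref}$ of $c$ over the reference rows.

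Lemma B.2 gives $|\nabla_\xi f|\le C\sqrt{my_{\max}}$. Each entry has $\xi$-gradient of norm at most the sum of its block. The cancellation in (A.5) also applies to $\nabla_\xi$ and gives $\mathbb E|\nabla_\xi\log L_{\rm ref}|^2\le Cnd\,\bar y^2$. By the first formula in (A.4) and Cauchy–Schwarz,

$$
|\mathbb E_q(f-\bar f)|\le\frac Cb\sqrt{m\bar y}\,\sqrt{nd}\;\bar y=\frac{C\sqrt{mdb}}n. \tag{B.7}
$$

*Between the blocks.* The density $q$ is an average of $L_{\rm ref}$ over rank arrays. Convexity of Fisher information, (A.5) and (A.3) give

$$
\mathbb E_{q_t}|\nabla\log q_t|^2\le e^{-4nt}nd,\qquad\sup|\nabla\log q_t|^2\le e^{-4nt}n^2d.
$$

Let $W_t$ be the derivative of $y$ in the direction $\nabla\log q_t$. Its Euclidean norm satisfies $|W_t|^2\le4y_{\max}|\nabla\log q_t|^2$. By (B.6),

$$
\mathbb E_{q_t}|W_t|^2\le Ce^{-4nt}\,\bar y\,nd.
$$

Moreover, $\mathbb E_{q_t}W_t=-\mathbb E_{q_t}\Delta y=0$, because each component of $y$ depends on one uniformly distributed sphere point. We may therefore center $D\bar f$ in (A.4) and apply the Poincaré inequality to it, as in the construction of Stein kernels in [9].

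Let $(e_\gamma)$ be a Euclidean orthonormal basis of the perturbations of $y$ with zero column sums. Since $\|v\|_y^2\le|v|^2/y_{\min}$, Lemma B.3 gives

$$
\sum_\gamma\mathrm{Var}_{q_t}(D\bar f[e_\gamma])\le\frac Cn\,\mathbb E_{q_t}\frac{\|D^2\bar f\|^2_{{\rm HS},y}}{y_{\min}}\le\frac{CM^2}{n\bar y}.
$$

The second formula in (A.4) now yields

$$
|\mathbb E_q\bar f-\mathbb E_0\bar f|\le\int_0^\infty\bigl|\mathbb E_{q_t}D\bar f[W_t]\bigr|\,dt\le CM\sqrt d\int_0^\infty e^{-2nt}dt\le\frac{CM\sqrt d}n. \tag{B.8}
$$

Combine Lemma B.1, (B.7) and (B.8), and take the supremum over $F$. Since $n\ge N/2$, this proves (3.1). ∎

## Appendix C. Proofs of the lower bounds

Coordinates not used in a construction are independent and uniform.

### C.1. Proof of Theorem 5.1

Put $B:=\lceil\log_2(100m^2d^2)\rceil$ and $D:=\lfloor d/(B+2)\rfloor$. The hypotheses give $B\le C\log m$, and they let us take $D$ larger than any fixed constant. It suffices to consider $N\le m\sqrt d$.

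*The copulas.* We use $D$ independent blocks, each with coordinates $(t,t',w)\in[0,1]^2\times[0,1]^B$. We call $w$ the key.

Let $\chi$ be smooth and $1$-periodic, with values in $[0,1]$. Choose it to vanish near the integers, to equal one at distance at least $1/(4B+4)$ from them, and to satisfy $|\chi^{(p)}|\le CB^p$ for $p=1,2$. For $0\le l\le B$, set $\chi_l(w):=\prod_k\chi(8w_k-l/(B+1))$. Each coordinate of $w$ produces a factor different from one for at most one $l$. Hence $\sum_l\chi_l^2\ge1$.

Split each $\chi_l/(\sum_{l'}\chi_{l'}^2)^{1/2}$ into its pieces on cubes of side $1/8$. Multiply each piece by $\cos2\pi t'$ and, separately, by $\sin2\pi t'$. The resulting functions $\psi_\beta(t',w)$ satisfy $\sum_\beta\psi_\beta^2=1$. At most $2B+2$ of them are nonzero at a point, and their first two derivatives are bounded by $B^C$.

Take independent coefficients $\sigma_\beta$, uniform on $\{\pm1,\pm\mathrm i\}$, and define

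$$
\zeta:=e^{2\pi\mathrm it}\sum_\beta\sigma_\beta\psi_\beta(t',w),\qquad c_\sigma:=1+2a\operatorname{Re}\zeta,\qquad a:=\kappa B^{-C}.
$$

Integration over $t$ or over $t'$ gives one. Thus $c_\sigma$ is a copula and its key is uniform. For a sufficiently large exponent $C$, we have $\frac12\le c_\sigma\le\frac32$, and the product over the blocks belongs to $\mathcal B_d(\kappa)$. Different blocks have independent coefficients.

*The marginals.* In each block we observe $t'$ and $w$ exactly. In place of $t$ we observe $X\in[0,1]$, defined by $t=X+\vartheta X(1-X)$. The parameters $\vartheta$ of the blocks are independent and uniform on $\{0,\vartheta_0\}$, where $\vartheta_0:=\eta_0/\sqrt N$. The two densities of one observation differ by at most $C\vartheta_0$. For a small absolute constant $\eta_0\le1/10$, the two laws of the data in a block are within total variation $1/4$.

*The test.* Call a sample separated if, in every block, its keys are more than $1/4$ apart in the maximum norm. Two independent keys violate this with probability at most $2^{-B}$. The input, and likewise an exact sample of size $m$, is separated with probability at least $0.99$.

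For an output $Y$, let $I_b$ be the set of rows whose $t$-coordinate in block $b$ lies in $[3/16,5/16]$. Define

$$
S:=\sum_{b=1}^D\Bigl\{\Bigl|\sum_{i\in I_b}(\zeta_b(Y_i)-a)\Bigr|^2-|I_b|(1-a^2)\Bigr\}.
$$

Accept $Y$ if it is separated, all $|I_b|\ge m/10$, and $S\le C_1m\sqrt D$. The test may depend on $\sigma$, since the bound on (1.1) must hold for each copula.

Condition on the input, the parameters $\vartheta$ and the output, and suppose both samples are separated. In one block, the posterior density of $\sigma$ is the product of $1+2a\operatorname{Re}\zeta$ over the exact input rows. These factors involve disjoint sets of coefficients. Each output shares coefficients with at most one input, and conversely. The variables $\zeta_b(Y_i)$ are therefore conditionally independent.

The prior odd moments vanish, and $\mathbb E\sigma_\beta^2=0$. Thus $\zeta_b(Y_i)$ has second absolute moment $1$, fourth absolute moment at most $3$, and mean $az_i$, where

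$$
z_i=z_i(\vartheta)=\rho_i\exp\bigl(2\pi\mathrm i\,[t_i-X_i-\vartheta X_i(1-X_i)]\bigr).
$$

Here $t_i$ is the output coordinate and $X_i$ belongs to the matched input. The number $\rho_i\in[-1,1]$ is the inner product of their vectors $(\psi_\beta)$, and $\rho_i=0$ if there is no match. Put $\Lambda_b:=\sum_{i\in I_b}(z_i-1)$ and $\mu:=a^2\sum_b|\Lambda_b|^2$. Since $|z_i|\le1$, the conditional moments satisfy

$$
\mathbb ES\ge\mu,\qquad\mathrm{Var}\,S\le C(m^2D+m\mu). \tag{C.1}
$$

For an exact sample, the same calculation applies with every $z_i=1$, and then $\mathbb ES=0$. Also, $|I_b|$ is binomial with mean $m/8$, and $m\ge d$. For large $C_1$, an exact sample is accepted with probability at least $0.9$.

*One of the two marginals gives a large error.* Fix a block and omit its index. We claim that

$$
\max\{|\Lambda(0)|,|\Lambda(\vartheta_0)|\}\ge\vartheta_0|I|/200. \tag{C.2}
$$

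Suppose $|\Lambda(0)|$ is below this value. Taking real parts shows that at least $0.98|I|$ indices have $\operatorname{Re}z_i(0)\ge3/4$. For such an index, $t_i-X_i$ is within $1/8$ of $\frac12\mathbb Z$, so $X_i(1-X_i)\ge1/20$. Moreover, $\operatorname{Re}z_i\ge1/2$ on $[0,\vartheta_0]$. On that interval,

$$
-\frac{d}{d\vartheta}\operatorname{Im}\Lambda=2\pi\sum_{i\in I}X_i(1-X_i)\operatorname{Re}z_i\ge2\pi|I|\Bigl(\frac{0.98}{40}-\frac{0.02}4\Bigr)\ge\frac{|I|}{10}.
$$

This proves (C.2).

*Assembly.* Let $p_b$ be the posterior probability of $\vartheta=0$ in block $b$, given the input. Then $\mathbb E|2p_b-1|\le1/4$. Independently across blocks, $p_b\in[1/4,3/4]$ with probability at least $1/2$. Given the input, the parameters $\vartheta$ are independent of one another and of the output.

For large $D$, outside an event of probability $0.05$, the true parameter therefore attains the maximum in (C.2) in at least $D/20$ blocks whenever both samples are separated. If also all $|I_b|\ge m/10$, this gives $\mu\ge a^2m^2D/(CN)$.

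Suppose $N\le a^2m\sqrt D/C_2$ with $C_2$ large. By (C.1) and Chebyshev's inequality, the output is accepted with probability at most $0.2$. The error (1.1), averaged over $\sigma$ and $\vartheta$, is then at least $0.7$. Substituting the values of $a$ and $D$ proves the theorem. ∎

### C.2. Proof of Theorem 5.2

*The copulas.* Let $k:=\lceil\sqrt{\log d}\rceil$. Define the Thue–Morse words by $\omega_0^\pm:=(\pm1)$ and $\omega^\pm_{l+1}:=\omega_l^\pm\omega_l^\mp$. They are the classical examples of distinct words with the same counts of short subsequences [17].

Fix a nonzero smooth bump $g_0$ supported in $(0,1)$, with $|g_0|\le1$. For a word $\omega$, let $G_\omega(x):=\sum_l\omega(l)g_0(x-l+1)$. Put

$$
c_\pm(u,v):=1+a\,G_{\omega_k^\pm}\bigl(2^k(u/\eta-1)\bigr)(2v-1),\qquad
a:=\frac{4^{-k}}{C_\kappa\log(md)},\qquad\eta:=\frac{C_1}{mda^2}.
$$

For large $d$, we have $1/(md)\le\eta\le1/4$. Both words sum to zero, so $c_\pm$ are copulas. They differ from one only for $u\in[\eta,2\eta]$.

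When $\Phi(z)$ lies in this interval, $\phi(z)\le C\eta\sqrt{\log(1/\eta)}$ and $|\phi'(z)|\le C\eta\log(1/\eta)$. The Hessian of the log-copula in Gaussian coordinates thus has norm at most $Ca4^k\log(md)\le\kappa$. The products of $\lfloor d/2\rfloor$ copies of $c_+$ and of $c_-$ belong to $\mathcal G_d(\kappa)$.

The squared Hellinger distance between $c_+$ and $c_-$ is at least $a^2\eta/C$. For large $C_1$, the laws of $m$ exact rows are at total variation at least $7/8$. A simulator therefore yields a test $\varphi$ of its input, with values in $[0,1]$, such that

$$
\mathbb E_+\varphi-\mathbb E_-\varphi\ge3/8\quad\text{for all continuous marginals}. \tag{C.3}
$$

*Reduction to ranks.* We use the Ramsey argument of [18]. For an integer array $A$, let $\bar\varphi(A)$ be the mean of $\varphi$ after adding independent uniform variables to the entries. Fix $\epsilon>0$. Colour each $d$-tuple of $N$-element sets of integers by the values of $\bar\varphi$, rounded to precision $\epsilon$, on all arrays having these sets as columns.

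The product Ramsey theorem [11] gives, for every $Q$, sets $S_1,\dots,S_d$ of size $Q$ on whose $N$-element subsets the colour is constant. Let the $j$th marginal be uniform on $\bigcup_{s\in S_j}[s,s+1)$.

As $Q\to\infty$, each copula approaches its average on the grid of mesh $1/Q$ in $L^1$. Under that average, the fractional parts of the data are independent uniform variables, independent of the integer parts. Ties among the integer parts have vanishing probability. Thus both expectations in (C.3) are within $\epsilon+o(1)$ of those of a single rank test. The two laws of the ranks are consequently at total variation at least $3/8$.

*The laws of the ranks.* For a word $\omega$, define

$$
\Sigma_p(\omega)(v_1,\dots,v_p):=\int_{0<x_1<\dots<x_p<|\omega|}\prod_{i=1}^p\bigl[1+aG_\omega(x_i)(2v_i-1)\bigr]\,dx,
$$

and let $\Sigma(\omega):=1+\sum_{p\ge1}\Sigma_p(\omega)$ in the graded tensor algebra. Splitting the domain of integration gives Chen's identity $\Sigma(\omega\omega')=\Sigma(\omega)\Sigma(\omega')$. Hence

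$$
\Sigma(\omega^+_{l+1})-\Sigma(\omega^-_{l+1})=\bigl[\Sigma(\omega_l^+)-\Sigma(\omega_l^-),\ \Sigma(\omega_l^-)-1\bigr],
$$

where the bracket is the commutator. Each step raises the lowest possible degree by one. By induction, $\Sigma_p(\omega_k^+)=\Sigma_p(\omega_k^-)$ for $p\le k$.

In one pair of columns, the number $p$ of rows with $u\in[\eta,2\eta]$ is binomial with parameters $N$ and $\eta$. The remaining rows have the same law under both copulas. The $v$-values of the $p$ rows, listed by increasing $u$, have density $p!\,2^{-kp}\Sigma_p(\omega_k^\pm)$. The ranks therefore have the same conditional law whenever $p\le k$.

A union bound over the pairs gives $3/8\le d(N\eta)^{k+1}$. Thus $N\ge\eta^{-1}e^{-C\sqrt{\log d}}$, which is the stated bound. ∎

### C.3. Proof of Theorem 5.3

Let $T_w$ be the flow of a smooth vector field that is supported in $(-3,3)$ and equals one on $[-2,2]$. Let $g_w$ be the density of the image under $T_w$ of the uniform law on $(-3,3)$. Put $r(x):=2\cos^2(\pi x)\mathbf 1_{\{|x|\le1/2\}}$. Its Fourier transform vanishes at every multiple $\theta\ge4\pi$ of $2\pi$.

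For such a $\theta$, for $2\le k\le d$ and for $\epsilon:=16/\sqrt m\le1/2$, define on $(-3,3)^k$

$$
p_\pm(x\mid w):=\tfrac12\prod_jg_w(x_j)+\tfrac12\Bigl[1\pm\epsilon\cos\Bigl(\theta\sum_jx_j\Bigr)\Bigr]\prod_jr(x_j-w),\qquad
p_\pm:=\int p_\pm(\cdot\mid w)\,r(w)\,dw .
$$

The cosine term integrates to zero in each coordinate. Both laws therefore have the same one-dimensional marginal density. It is bounded above and below, and has bounded derivative, with absolute constants. Let $c_\pm$ be the two copulas. A change of variables and convexity of Fisher information give

$$
\mathcal I(c_\pm)\le C_1k(1+\epsilon^2\theta^2).
$$

Take $k:=\min(d,\lfloor J/C_2\rfloor)$ with $C_2$ large. Let $\theta$ be the largest multiple of $2\pi$ for which this bound is at most $J$. Then $\theta\ge4\pi$ and $\theta^2\ge mJ/(Ck)$.

The means of $\cos(\theta\sum_jx_j)$ under $p_+$ and $p_-$ differ by $\epsilon/2$. Chebyshev's inequality gives $\mathrm{TV}(c_+^{\otimes m},c_-^{\otimes m})\ge7/8$. If a simulator exists, any two input laws with these copulas are at total variation at least $3/8$.

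Put $\tau:=\pi/(k\theta)$ and apply $T_\tau$ to every coordinate. This preserves copulas and maps $p_+(\cdot\mid w)$ to $p_-(\cdot\mid w+\tau)$ for $|w|\le1/2$. The image of $p_+$ is thus $\int p_-(\cdot\mid w)\,r(w-\tau)\,dw$. It differs from $p_-$ only by a shift of the mixing density.

Since $\|\sqrt{r(\cdot-\tau)}-\sqrt r\|_{L^2}\le\pi\tau$, samples of size $N$ from these two laws are within total variation $\pi\tau\sqrt N$. Hence

$$
N\ge k^2\theta^2/C\ge mJ\min(d,J)/C.\qquad∎
$$
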